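# Barren Plateau or Exact Simulation: A Dichotomy for Translation-Invariant Clifford and Pauli-Rotation Ansätze

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum machine learning needs ansätze that have measurable gradients and are hard to simulate. We study this trade-off for circuits that repeat a fixed translation-invariant layer of local Clifford gates and Pauli rotations on a lattice of any dimension. The input is the all-zero state, every rotation has its own uniformly random angle, and one fixed local Pauli string is measured.

First, we prove a dichotomy for depths $\ell$ up to a constant multiple of the side length. Either the largest gradient variance $V$ is $O(\exp(-\ell^c))$ for a constant $c>0$, or the expectation value can be computed *exactly, at every parameter value*, with $\mathrm{poly}(\ell)/V$ arithmetic operations.

Secondly, suppose that the Clifford part of the layer has finite order, the depth is a multiple of that order, and the gradient does not vanish identically on the infinite lattice. For all large depths $\ell$ and side lengths $n$, we show that $V$ is either at least inverse polynomial or at most stretched-exponentially small in $\min(\ell,n)$. An explicit free-fermion criterion separates the two cases, and an algorithm decides it from the unit cell and the observable.

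## 1 Introduction

Variational algorithms train a parametrised quantum circuit with a classical optimiser. To be useful, the circuit must meet two conditions. Its gradients must be large enough to measure, which fails on a *barren plateau* [1]. Its cost function must also be hard to compute classically. Cerezo et al. [2] observed that the known ways of securing the first condition tend to destroy the second, and asked whether this is always so. Their evidence proceeds one ansatz at a time.

The same is true of much of the work on detecting barren plateaus. Koch [3] used the diagrammatic variance formula of Wang and Yeung [4] to compute exact variances for layered ansätze, and settled several of them by hand. He notes that no finite plot determines the asymptotics, and that the multi-layer calculation is laborious even for a simple IQP circuit. He proposes the study of ansätze whose plateau only appears as layers are added.

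This paper addresses both questions for layered ansätze that are periodic in space.

### 1.1 Main Contributions

All results concern the ansätze of Definition 2.1: a fixed periodic layer of local Clifford gates and Pauli rotations, independent uniform angles, the all-zero input, and a fixed local Pauli observable.

For arbitrary Clifford entanglers, and depth at most a constant times the side length:

- We prove that either all gradient variances are stretched-exponentially small in the depth, or the expectation value is exactly computable in $\mathrm{poly}(\ell)/V$ operations (Theorem 4.8).
- Hence an inverse-polynomial variance implies exact polynomial-time simulation on the whole parameter space (Corollary 4.9).

For entanglers of finite order, such as CZ layers, Hadamard columns or no fixed gates at all, with depth counted in multiples of that order:

- We give a necessary and sufficient criterion for barren plateaus, assuming that the gradient is not identically zero. It holds for all large depths and sizes, and there is no intermediate rate of decay (Theorem 5.3).
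- We show that the criterion is decidable (Theorem 5.4).

### 1.2 Structure of this Paper

Section 2 reviews earlier work and expresses the variance through a random walk. Section 3 develops upper and lower bounds for this walk. Section 4 proves the general dichotomy, and Section 5 treats entanglers of finite order. We discuss limitations in Section 6. Two auxiliary proofs are in the appendix.

## 2 Background

### 2.1 Earlier Work

Cerezo et al. [5] and Napp [6] bound the variance at finite depth when the local gates form 2-designs or are Haar random. For structured ansätze, Ragone et al. [7] and Fontana et al. [8] express the variance through the dynamical Lie algebra, and Diaz et al. [9] treat matchgate circuits with observables outside that algebra. These formulas apply once the circuit is deep enough to approximate a 2-design on its group.

The relevant algebras were classified by Wiersema et al. [10] for 2-local chains and by Aguilar et al. [11] for general Pauli generators. Cuypers [12] and Gargiulo et al. [13] describe them using quadratic spaces and transvection groups. The distinction between free-fermionic and exponentially large algebras comes from this line of work. Our contribution is to turn it into variance bounds at finite depth, and to allow fixed entanglers between the rotations.

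On the simulation side, Angrisani et al. [14] estimate expectation values of locally scrambling circuits. Their guarantee is approximate, holds for most parameter values, and takes quasi-polynomial time for inverse-polynomial error. We assume periodicity instead of scrambling, and obtain an exact algorithm for all parameter values whenever there is no plateau.

### 2.2 Studied Ansätze

We place $q$ qubits on each site of $\mathbb Z^D$.

**Definition 2.1.** A *periodic layer* is a finite sequence of steps of two kinds.

- A *Clifford step* is a translation-invariant finite-depth circuit of local Clifford gates.
- A *rotation step* is $\prod_x \exp(-i\theta_xP_x/2)$, where the $P_x$ are the translates of one finite Pauli string and commute with each other.

The ansatz applies $\ell$ copies of the layer to the all-zero state on a torus of side $n$. Each rotation has its own angle, independent and uniform in $[-\pi,\pi]$. For a fixed finite Pauli string $H$, we write
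$$V_{\ell,n}=\max_i \operatorname{Var}\left(\frac{\partial\langle H\rangle}{\partial\theta_i}\right).$$

Any periodic pattern of such gates takes this form after enlarging the unit cell. There is an integer $\kappa$ such that $\langle H\rangle$ does not depend on $n$ when $n\ge\kappa\ell$. We then write $V_\ell$ and work on the infinite lattice.

Throughout, $b$ and the constants in $O(\cdot)$ may depend on the layer and on $H$, but never on $\ell$, $n$ or the auxiliary integer $m$. The exponent $c>0$ depends only on $D$.

### 2.3 The Variance as a Random Walk

Up to phase, finite Pauli strings form a vector space $\mathcal V$ over $\mathbb F_2$. We put $\omega(u,v)=1$ if $u$ and $v$ anticommute, and $0$ otherwise. The translations $\tau_x$ make $\mathcal V$ the free module $R^{2q}$ over $R=\mathbb F_2[\mathbb Z^D]$. The product of the Clifford steps acts as an $R$-linear automorphism $A$ preserving $\omega$ [15]. Let $h$ be the vector of $H$, and let $L$ be the submodule of diagonal strings.

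Number the layers $t=0,\dots,\ell-1$ backwards from the measurement, and move all Clifford gates to the input. This leaves a stabiliser state with stabiliser space $L_\ell=A^\ell L$, followed by rotations about the strings
$$\tau_xA^tg_j,\qquad 1\le j\le r,$$
where $r$ is the number of rotation steps in a layer.

We call these strings *generators*, with *position* $x$ and *time* $t$. We allow all $t\in\mathbb Z$, and we distinguish generators with different indices $(j,x,t)$. Generators whose times differ by at most $M\ge 1$ commute once their positions differ by a large enough multiple of $M$.

The *transvection* of $g$ is the involution $T_g(v)=v+\omega(v,g)g$. We say that $v$ is *active* at $g$ if $\omega(v,g)=1$. The *walk* starts at $h$, passes through the rotations backwards, and applies each $T_g$ with probability $\frac12$. The following observation is standard (compare [14, 16]).

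**Lemma 2.2.** The largest gradient variance is at most the probability that the walk ends in $L_\ell$. Equality holds if $h$ is active at some generator of the circuit.

*Proof.* A rotation about $g$ fixes a commuting string $v$. It maps an anticommuting one to a combination of $v$ and $v+g$ with coefficients $\cos\theta$ and $\pm\sin\theta$. So $\langle H\rangle$ is a signed sum of monomials, one for each path of the walk that ends in $L_\ell$.

Different paths give orthogonal monomials, and the mean square of a monomial is the probability of its path. Hence $\operatorname{Var}(\partial\langle H\rangle/\partial\theta_i)$ is the probability that the walk is active at rotation $i$ and ends in $L_\ell$. Every path is active at the first generator that anticommutes with $h$. ∎

Let $\mathcal Z$ be the space of *symmetries*, the strings commuting with all generators, and put
$$K=\mathcal Z\cap L_\ell .$$
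Both spaces are invariant under spatial translations, but $K$ may depend on $\ell$.

The walk descends to *classes* modulo $K$. It preserves $\omega(v,z)$ for $z\in\mathcal Z$, so the variance is zero unless $h$ commutes with $K$. We write $\mathcal O$ for the orbit of the class of $h$ under the transvections of all generators.

**Lemma 2.3.** Let $B$ be an $R$-linear automorphism of $\mathcal V$, let $\phi$ be an $R$-linear map from $\mathcal V$ to a free module, and put $y_i=\phi(B^iu)$ for $i\in\mathbb Z$.

(a) If $2q$ consecutive $y_i$ vanish, then all of them vanish.

(b) There is a $p_0$, depending only on $q$, such that either $(y_i)$ has period $p_0$, or any $N$ consecutive terms span an $\mathbb F_2$-space of dimension at least $N/(2q)-1$.

The proof is in the appendix. We use two maps $\phi$: the projection to $\mathcal V/L_\ell\cong R^q$, and
$$\phi_v(u)=\sum_x\omega(v,\tau_{-x}u)\,\tau_x\in R .$$
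The second shows that a string commuting with the generators of $2q$ consecutive layers is a symmetry. Part (a), and hence this consequence, also holds on a torus.

### 2.4 Line Graphs

We call a graph a *line graph* if its vertices are the edges of a loopless multigraph, with two of them adjacent exactly when they share *one* endpoint. Following Chapman and Flammia [17], we call the endpoints *modes*. For a finite edge set $u$, let $\partial u$ be the set of modes of odd degree. Then $u$ is a *cycle* if $\partial u=\emptyset$.

**Theorem 2.4** (Brown and Humphries [18], Janssen [19], Seven [20]). Let $G$ be a finite connected graph that is not a line graph. Give $\mathbb F_2^G$ the alternating form of its adjacency matrix. Let $Q$ be the quadratic form with this polarisation and with value $1$ on each vertex.

(a) Some connected induced subgraph on six vertices is not a line graph.

(b) Every vector outside the radical with $Q=1$ is the image of a vertex under a product of transvections of vertices.

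*Proof.* We translate from [20], using the numbering of the arXiv version. There, graphs are *equivalent* if they are related by moves that replace a basis vector $e$ by $e+e'$ for an adjacent $e'$. Such a move slides one edge along another, so it preserves line graphs.

Every connected graph is equivalent to a tree that either has type $D_{m,k}$ or contains $E_6$ (Proposition 3.4 and the discussion before Definition 3.2). The former are line graphs of a path with one multiple edge. The tree $E_6$ is not a line graph: two neighbours of its branch vertex would have to be parallel edges, but they have different neighbourhoods. Now (a) follows from Theorem 3.7 and (b) from Theorem 3.3 of [20]. ∎

See also Cuypers [21] for (a). By compactness, a countable connected graph is a line graph if all its finite connected induced subgraphs are.

## 3 Bounding the Variance

This section proves three general estimates. Few classes have a good chance of ending in $L_\ell$. A walk that can spread locally soon covers many classes. A walk confined to few classes returns often.

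### 3.1 Upper Bounds

**Lemma 3.1.** Consider any finite sequence of rotations on $N$ qubits and a stabiliser input with stabiliser space $L'$. Let $p(v)$ be the probability that the walk from $v$ through these rotations ends in $L'$. Let $K'$ consist of the elements of $L'$ that commute with all their generators. For $k\ge1$,
$$\sum_{v \bmod K'}p(v)^k\le(1+2^{1-k})^N .$$

*Proof.* The left side is $|K'|^{-1}\sum_vp(v)^k$, which is $1$ for the empty sequence. Prepend a rotation about $g$. This averages $p(v)$ and $p(v+g)$ whenever $v$ is active at $g$.

If $g$ commutes with $K'$, then $K'$ is unchanged, and the sum does not increase by convexity.

Otherwise, take $z\in K'$ anticommuting with $g$. Since $p(v+z)=p(v)$, exactly half of $\sum_v p(v)^k$ comes from strings active at $g$. If $p(v)>0$, then $v$ commutes with $z$, so $v+g$ does not and $p(v+g)=0$. Each term in the active half is therefore replaced by two terms $2^{-k}p(v)^k$.

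The sum is thus multiplied by $(1+2^{1-k})/2$ while $|K'|$ halves. This can happen at most $N$ times. ∎

**Definition 3.2.** A random permutation $\pi$ of $\mathcal O$ *$m$-spreads* $v$ if there is an event $\mathcal E$ of probability at least $\frac12$ such that $\Pr[\mathcal E\text{ and }\pi v=u]\le2^{-m}$ for every class $u$.

The walk *spreads* if for every $m$ there is an $M=O(m^{4D})$ with the following property. In every window of $M$ consecutive layers, we can attach a random word $\pi_g$ to each generator $g$ so that:

- $\pi_g$ is a product of at most $M$ transvections of generators in the window, all within spatial distance $M$ of $g$;
- every $v\in\mathcal O$ is $m$-spread by some $\pi_g$, or by some rotation step of the window.

The words are only a device for the analysis and need not respect the order of the gates. The next proof adapts Nash's method [22] and the passage from growth to isoperimetry in [23].

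**Lemma 3.3.** Suppose that the walk spreads, and let $\mu_t$ be the law of its class after $t$ layers. Then $\|\mu_t\|_2^2\le5\cdot2^{-m}$ for $t\ge bm^\gamma$, where $\gamma=4D(D+7)+1$.

*Proof.* A *move* is the product of the transvections in any subset of one rotation step. A step of the walk applies a uniformly random move. It therefore acts on laws as an orthogonal projection, and the resulting law is invariant under all moves of that step.

Fix a window, let $\mu$ be the law at its start, and let $\Delta$ be the decrease of $\|\mu\|_2^2$ over the window. The squared increments of the $rM$ projections sum to $\Delta$. Every intermediate law is therefore within $\sqrt{rM\Delta}$ of $\mu$. Consequently each move $\pi$ of the window satisfies
$$\|\mu\circ\pi-\mu\|_2\le2\sqrt{rM\Delta}.\tag{1}$$

Colour the generators by their step and by their position modulo a large multiple of $M$. This uses $O(M^{D+1})$ colours, and words attached to different generators of one colour have commuting letters.

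Run independent copies of all words of one colour in parallel. The result is a product of at most $rM^2$ moves. It adds independent increments to $v$, so it $m$-spreads every class that one of its words $m$-spreads. Including the rotation steps, we obtain $J=O(M^{D+1})$ random permutations, one of which $m$-spreads any given class.

If $\pi$ is one that $m$-spreads $v$, then restricting to $\mathcal E$ gives
$$\mathbf E\,(\mu(\pi v)-\mu(v))^2\ge\tfrac12\mu(v)^2-2^{1-m}\mu(v).$$
Sum over $v$, and bound the contribution of each of the $J$ permutations by (1) and the triangle inequality:
$$\tfrac12\|\mu\|_2^2-2^{1-m}\le4Jr^3M^5\Delta=O(M^{D+6})\,\Delta .$$
Each window thus reduces $\|\mu\|_2^2-2^{2-m}$, while it is positive, by a fraction $\Omega(M^{-D-6})$. After $O(mM^{D+7})$ layers this quantity is at most $2^{-m}$. ∎

**Proposition 3.4.** If the walk spreads, then $V_\ell\le b\exp(-\ell^c)$. If moreover $A=1$, then $V_{\ell,n}\le b\exp(-\min(\ell,n)^c)$ for all large $n$.

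*Proof.* For the first claim, work on the torus of side $n=\kappa\ell$. For the second, it remains to treat $n<\kappa\ell$. In both cases put $t=\lfloor n/\kappa\rfloor-2q$, so that at least $2q$ layers remain after time $t$.

Apply Lemma 3.1 to those remaining layers. By Lemma 2.3(a), $K'$ is the torus version of $K$. If $\kappa$ is large enough, the first $t$ layers of the walk agree with those on the infinite lattice. Moreover, two strings that they reach are congruent modulo $K'$ exactly when they are congruent modulo $K$.

With $N=qn^D$ and $k=\lceil\log_2N\rceil+2$, we have $\|p\|_k\le2$. Hölder's inequality and interpolation give
$$V_{\ell,n}\le\sum_v\mu_t(v)p(v)\le2\|\mu_t\|_{k/(k-1)}\le2\|\mu_t\|_2^{2/k}.$$
By Lemma 3.3, this is $\exp(-\Omega(n^{1/\gamma}/\log n))$ for large $n$. We may take $c=1/(\gamma+1)$. ∎

### 3.2 A Lower Bound

A layer is a product of projections and is generally not symmetric. The usual Cauchy–Schwarz bound on return probabilities is therefore unavailable, and we use a change of measure instead.

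**Lemma 3.5.** Let $A=1$, and let $\beta(t)$ be the number of classes reachable from a class $v$ by $t$ steps in any order. The walk from $v$ is back at $v$ after $2t$ layers with probability at least $\beta(t+1)^{-4r}$. This also holds on a torus.

*Proof.* Step $j$ acts on laws by an operator $E_j$ that averages over the finite blocks of a partition. Write $\operatorname{Ent}$ for Shannon entropy. Starting from $a_0=\delta_v$, define $a_{i+1}=E_{j_i}a_i$, where $j_i$ maximises the gain $\operatorname{Ent}(E_ja_i)-\operatorname{Ent}(a_i)$. Call this maximal gain $d_i$. Then
$$\sum_{i=0}^td_i=\operatorname{Ent}(a_{t+1})\le\log\beta(t+1).$$

We prescribe a law $\nu_s$ after each of the $2tr$ steps. In layer $i<t$, it changes from $a_i$ to $a_{i+1}$ at step $j_i$ and is otherwise constant. The last $t$ layers undo these changes in reverse order, each again at its step $j_i$.

The operator $E$ of step $s$ always satisfies $E\nu_{s-1}=E\nu_s$. So we obtain a process with marginals $\nu_s$ by drawing each new class from $\nu_s$ conditioned on the current block. This process ends at $v$ with certainty. Its relative entropy with respect to the walk is
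$$\sum_s\big(\operatorname{Ent}(E\nu_s)-\operatorname{Ent}(\nu_s)\big)\le4r\sum_{i=0}^td_i,$$
because each $a_i$ occurs as $\nu_s$ at most $4r$ times. By Jensen's inequality, the walk ends at $v$ with probability at least $\exp(-4r\sum_i d_i)$. ∎

## 4 Arbitrary Clifford Entanglers

We now show that the walk either spreads or visits few classes. The argument examines each component of the anticommutation graph separately.

### 4.1 Components

Let $\Gamma$ be the graph whose vertices are the generators, with anticommuting pairs adjacent. A spacetime translation $(y,s)$ acts on $\Gamma$, and acts on strings as $\tau_yA^s$. For a component $C$, let $\Lambda_C$ be its stabiliser, and let $\Lambda_C^0$ be the subgroup of spatial translations. Write $\langle C\rangle$ for the span of $C$ in $\mathcal V$.

Two generators of $C$ with the same index $j$ differ by an element of $\Lambda_C$. So $\Lambda_C$ has at most $r$ orbits on $C$, and there are at most $r$ components up to translation. This makes the constants below uniform.

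We call $C$ *isolated* if it has one vertex. Otherwise it is *extended* if $\Lambda_C^0\neq0$, and *confined* if $\Lambda_C^0=0$.

If $g,a\in C$ are adjacent, Lemma 2.3(a) shows that $g$ anticommutes with a translate of $a$ at a later time. That translation preserves $C$. Hence for each non-isolated $C$ there is a translation $B$ with positive time part such that $\Lambda_C=\Lambda_C^0\times\langle B\rangle$.

A string is *active on $C$* if it is active at one of its generators. If $h$ is active on $C$, so is every string in its orbit. Indeed, only a $T_g$ with $g\in C$ can change commutation with $C$, and it preserves activity at $g$.

**Lemma 4.1.** There is a constant $w$ such that, for every non-isolated $C$ and any $w$ consecutive layers:

(a) the generators of $C$ in these layers span $\langle C\rangle$ modulo $\mathcal Z$;

(b) a string active on $C$ is active at a generator in these layers that belongs to a spatial translate of $C$.

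*Proof.* (a) Record the commutation of $u\in\langle C\rangle$ with the generators of $C$ in layers $0,\dots,2q-1$. This embeds $\langle C\rangle/(\langle C\rangle\cap\mathcal Z)$ in a finitely generated module over the Noetherian ring $\mathbb F_2[\Lambda_C^0]$. The quotient is therefore spanned by finitely many $\Lambda_C^0$-orbits of generators. These lie in a bounded range of times, which powers of $B$ move into any sufficiently long window.

(b) If $v$ is active at $g\in C$, apply Lemma 2.3(a) to $\phi_v(B^ig)$. ∎

### 4.2 Rich Components

A *root* of *cost* $k$ is the image of a generator under $k$ transvections of generators. Since $T_{\pi g}=\pi T_g\pi^{-1}$, its own transvection is a word of length $2k+1$.

**Definition 4.2.** A component $C$ is *rich* if for each $g\in C$ and each $m$ there are $2^m$ roots that anticommute with $g$ and are distinct modulo $K$. They must have cost $O(m^2)$ and use only generators within spacetime distance $O(m)$ of $g$.

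Spatial translates of a rich component are rich. Adjacent generators satisfy $T_gT_ag=a$, so a suitable family of roots can be carried from one generator to another along a path.

**Lemma 4.3.** If $h$ is active on a rich component, then the walk spreads.

*Proof.* By Lemma 4.1(b), any $v\in\mathcal O$ is active at some $g$ near the middle of the window, in a rich component. Let $\pi_g=T_{u+\epsilon g}$, where $u$ is uniform among the $2^m$ roots for $g$ and $\epsilon$ is a uniform bit. Note that $T_{u+g}=T_gT_uT_g$, so $M=O(m^2)$ suffices.

For each $u$, exactly one value of $\epsilon$ makes $v$ anticommute with $u+\epsilon g$. On this event, which has probability $\frac12$, we have $\pi_gv=v+u+\epsilon g$. Each class arises from at most two of the $2^{m+1}$ pairs $(u,\epsilon)$. ∎

**Lemma 4.4.** An extended component that is not a line graph is rich.

*Proof.* Take $g\in C$ and a neighbour $a$. Choose $\tau\in\Lambda_C^0$ so long that $g_i=\tau^ig$ and $a_i=\tau^ia$ satisfy
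$$\omega(g_i,a_k)=\delta_{ik},\qquad\omega(g_i,g_k)=\omega(a_i,a_k)=0 .$$

Choose a finite connected subgraph that contains $g_0,g_1,a_1,a_2$ and is not a line graph. The vector $g_0+a_1+a_2$ has $Q=1$ and anticommutes with $g_1$. By Theorem 2.4(b) it is a root. So are its translates $y_i=g_i+a_{i+1}+a_{i+2}$, at the same constant cost.

Applying $T_{y_i}$ and then $T_{g_i}$ maps $a_0+\dots+a_i$ to $a_0+\dots+a_{i+2}$. Hence, for even $m$ and all $\epsilon\in\{0,1\}^m$,
$$a_0+\dots+a_m+\sum_{i=1}^m\epsilon_ig_i$$
is a root of cost $O(m)$. These roots anticommute with $g_0$. They are distinct even modulo $\mathcal Z$, since commutation with $a_i$ reveals $\epsilon_i$. ∎

The next two lemmas use a second construction, which resembles a lamplighter walk [24]. Suppose that $u_1,\dots,u_m$ are roots of cost $O(m)$, congruent to $g$ modulo $\mathcal Z$ and independent modulo $K$. They commute with $g$ and with each other. For a neighbour $a$ of $g$, the strings
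$$\prod_iT_{u_i}^{\epsilon_i}\,a=a+\sum_i\epsilon_iu_i\tag{2}$$
are then $2^m$ roots of cost $O(m^2)$. They anticommute with $g$ and are distinct modulo $K$.

Now let $C$ be an extended line graph. Its multigraph of modes is connected. It is also infinite, since the spatial translates of a generator are distinct modulo $\mathcal Z$. For a finite edge set $u$, we have $\omega(u,e)=|\partial u\cap\partial e|\bmod 2$. It follows that the sum of the generators in $u$ is a symmetry exactly when $u$ is a cycle. We identify a cycle with this sum.

**Lemma 4.5.** An extended line graph with a cycle outside $K$ is rich.

*Proof.* The cycles form a submodule of a finitely generated $\mathbb F_2[\Lambda_C]$-module. They are therefore generated by the translates of finitely many simple cycles, chosen independently of $\ell$. If $z$ is one of these and $e$ is an edge of $z$, then $e+z$ is a path, and hence a root.

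By assumption, some $\Lambda_C$-translate of such a $z$ lies outside $L_\ell$. By Lemma 2.3(a), so does one of any $2q$ consecutive strings $B^iz$. Given $g\in C$, we thus find a translate $(e',z')$ of $(e,z)$ within bounded distance of $g$, with $z'\notin L_\ell$.

Fix $0\ne\tau\in\Lambda_C^0$. The strings $\tau^iz'$ are independent modulo $L_\ell$, because $\mathcal V/L_\ell$ is torsion-free. A word of length $O(i)$ maps $\tau^ie'$ to $g$ and fixes every symmetry. So $g+\tau^iz'$ is a root of cost $O(i)$. Among the first $m+1$ of these roots, $m$ are independent modulo $K$. Now apply (2). ∎

**Lemma 4.6.** After enlarging $w$, every confined component $C$ is either rich or spanned modulo $K$ by its generators in any $w$ consecutive layers.

*Proof.* By Lemma 4.1(a), $\langle C\rangle$ is finite modulo $\mathcal Z$. Some positive power $B'$ of $B$ therefore acts trivially on this quotient. For $g\in C$, apply Lemma 2.3(b) to the sequence $B'^ig$ modulo $L_\ell$.

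If it has period $p_0$ for every $g$, then $B'^{p_0}g+g\in\mathcal Z\cap L_\ell=K$. This gives the second alternative.

Otherwise, for some $g$, any $2q(m+1)$ consecutive generators $B'^ig$ include $m$ that are independent modulo $K$. They are all congruent modulo $\mathcal Z$, so (2) provides the required roots at each $B'^ig$. Every generator of $C$ is joined to one of these by a path of bounded size, so $C$ is rich. ∎

### 4.3 Domain Walls

Let $C$ be an extended line graph whose cycles lie in $K$ and commute with $h$. The function $\omega(h,\cdot)$ vanishes on cycles, so it is a cut. That is, there is a set $S$ of modes, unique up to complement, with
$$\omega(h,e)=|\partial e\cap S|\bmod2\qquad(e\in C).$$

A string $v$ in the orbit of $h$ has the form $h+u+u'$, where $u$ comes from $C$ and $u'$ from other components. Put $S(v)=S\mathbin\triangle\partial u$. This set depends only on the class of $v$, and it determines $u$ modulo $K$. The transvection $T_e$ acts on it by exchanging the two ends of $e$.

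We say that $h$ is a *domain wall* on $C$ if $S$ and its complement are both infinite.

**Lemma 4.7.** If $h$ is a domain wall on some component, then the walk spreads.

*Proof.* Take $w$ consecutive layers of the window, and let $G$ be the multigraph formed by their edges in $C$. By Lemma 4.1(a), $G$ is connected and contains every mode.

Two edges of $G$ at one mode either anticommute, or are parallel and both anticommute with a third. They therefore lie at bounded spatial distance. So the degrees of $G$ are bounded, and a ball of radius $\rho$ contains $O(\rho^D)$ modes.

Let $v\in\mathcal O$. It is active at finitely many edges of $G$, namely those of the cut $S(v)$. Suppose first that their number exceeds a large multiple of $m$. Then one step contains $m$ pairwise disjoint cut edges. They are independent modulo $K$, so that step $m$-spreads $v$.

Otherwise, deleting the cut edges leaves $O(m)$ connected pieces, each inside or outside $S(v)$. Call a piece large if it has at least $m$ modes. Both sides are infinite, so both contain a large piece. A shortest chain of adjacent pieces between large pieces on opposite sides has only small pieces in its interior. Hence, for some edge $e$, the ball of radius $\rho=O(m^2)$ around $e$ contains $m$ modes from each side.

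For every edge $e$, let $\pi_e$ be a uniformly random permutation of its ball. Using a spanning tree, it is a word of $O(\rho^{2D})=O(m^{4D})$ transvections. For the edge just found, $S(\pi_ev)$ is uniform over at least $\binom{2m}{m}\ge2^m$ sets. ∎

### 4.4 The Dichotomy

**Theorem 4.8.** For every periodic layer and every finite Pauli string $H$, there is a constant $b$ with the following property. For each $\ell$ and each $n\ge\kappa\ell$, at least one of these statements holds.

(i) $V_\ell\le b\exp(-\ell^c)$.

(ii) At every parameter value, $\langle H\rangle$ can be computed exactly from the sines and cosines of the angles in $b\,\ell^b/V_\ell$ arithmetic operations.

*Proof.* We may assume $V_\ell>0$, so that $h$ commutes with $K$. If $h$ is active on a rich component or is a domain wall, then (i) follows from Proposition 3.4.

Otherwise, Lemmas 4.4–4.6 leave two possibilities for a non-isolated component $C$ on which $h$ is active:

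1. $C$ is confined and is spanned modulo $K$ by any $w$ consecutive layers.
2. $C$ is an extended line graph, its cycles lie in $K$, and $S$ can be chosen finite.

In the second case $\langle C\rangle\cap\mathcal Z\subseteq K$, so Lemma 4.1(a) gives the same spanning property. Since $h$ commutes with $K$, it is active at a generator of $C$ in layers $0,\dots,w-1$. There are only finitely many such generators. The components in question, and their sets $S$, therefore come from a finite list that does not depend on $\ell$.

Different components commute, so their contributions to the walk add independently. We count them modulo $K$.

A component of the first kind has a bounded number of possible contributions. For the second kind, the contribution is determined by $S(v)$. This set consists of $|S|$ modes, each of which lies in $S$ or is an end of one of the $O(\ell^{D+1})$ generators in the light cone. There are polynomially many possibilities.

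It remains to count the isolated generators of the circuit that anticommute with $h$. Let $\rho$ be the dimension of their span modulo $K$. They have $2^\rho$ possible contributions. They are symmetries, so their span also has dimension $\rho$ modulo $L_\ell$. The walk adds an independent uniform element of this span, which gives $V_\ell\le2^{-\rho}$. Altogether, the walk can visit at most $\mathrm{poly}(\ell)/V_\ell$ classes.

Finally, propagate $H$ backwards through the rotations as a linear combination of Pauli strings, with no truncation. Each element of $K$, with the appropriate sign, fixes the input and commutes with every rotation. Two terms in one class can therefore be merged, with a computable sign, without changing $\langle H\rangle$.

The class of a string is identified in polynomial time by its image modulo $L_\ell$ and its commutation with $2q$ consecutive layers. Keeping one term per class proves (ii). ∎

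**Corollary 4.9.** In the setting of Theorem 4.8, suppose that $V_\ell\ge\ell^{-k}$ on an infinite set of depths, for some fixed $k$. On those depths, $\langle H\rangle$ can be computed exactly at every parameter value in polynomially many arithmetic operations.

*Proof.* Alternative (i) fails for all but finitely many of these depths. ∎

## 5 Entanglers of Finite Order

Suppose now that $A$ has finite order. We group that many layers into one, so that $A=1$ and $\ell$ counts the grouped layers. Then $K$ is the space of diagonal symmetries and does not depend on $\ell$.

### 5.1 The Criterion

Let $\Gamma_0$ be the anticommutation graph of a single layer. The graph $\Gamma$ arises from it by repeating each vertex at all times. Its extended components correspond to the infinite components of $\Gamma_0$. Repetition turns an edge into parallel edges carrying the same string. It therefore affects neither the property of being a line graph nor the strings represented by cycles.

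**Definition 5.1.** The observable $H$ is *free* if every infinite component $C$ of $\Gamma_0$ on which it is active satisfies three conditions.

- **(F1)** $C$ is a line graph.
- **(F2)** The product of the generators around each cycle is diagonal.
- **(F3)** There is a finite set $S$ of modes such that $H$ anticommutes precisely with the edges of $C$ that have one end in $S$.

In physical terms, the generators are free-fermion hopping terms. The input fixes all their loop operators, and $H$ involves finitely many modes.

**Lemma 5.2.** If $H$ is free, then on all large tori the walk can reach at most $\mathrm{poly}(\min(t,n))$ classes in $t$ layers.

The proof is in the appendix.

**Theorem 5.3.** Let $A=1$, and assume that $V_\ell>0$ for at least one $\ell$. There is a constant $b$ such that the following holds for all $\ell,n\ge b$, with $s=\min(\ell,n)$.

(a) If $H$ is free, then $V_{\ell,n}\ge s^{-b}$. Moreover, $\langle H\rangle$ can be computed exactly at every parameter value in $\ell s^b$ arithmetic operations.

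(b) If $H$ is not free, then $V_{\ell,n}\le b\exp(-s^c)$.

The assumption holds automatically if $H$ is diagonal and anticommutes with some generator.

*Proof.* (a) By assumption, the walk reaches a diagonal string $v^*$ in a constant number of layers with constant probability. The same path exists on every large torus. If necessary for parity, let the walk stay at $v^*$ for one more layer, which also has constant probability.

By Lemmas 3.5 and 5.2, the walk is in the class of $v^*$ after the remaining layers with probability $s^{-O(1)}$. Every string in that class is diagonal, so Lemma 2.2 gives the lower bound. The algorithm is the one from Theorem 4.8, with the number of terms bounded by Lemma 5.2.

(b) If (F1) or (F2) fails, the component is rich by Lemma 4.4 or Lemma 4.5. Suppose that both hold and (F3) fails. If $h$ anticommutes with a cycle, then it anticommutes with an element of $K$, and the variance is zero on all large tori. Otherwise $h$ is a domain wall. In every case with non-zero variance the walk spreads, and Proposition 3.4 applies.

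For the final claim, the path that never moves has positive probability. ∎

### 5.2 Deciding the Criterion

**Theorem 5.4.** Given a periodic layer with $A=1$ and a finite Pauli string $H$, it is decidable whether $H$ is free.

*Proof.* The observable is active on finitely many components $C$ of $\Gamma_0$. The stabiliser $\Lambda_C^0$ is generated by the displacements of closed walks in the finite quotient graph. We can therefore compute it, test membership in $C$, and recognise the infinite components (see [25]).

By Theorem 2.4(a) and compactness, (F1) is a test on connected induced subgraphs with six vertices. There are finitely many of these up to translation.

Given (F1), the cycles form the kernel of the adjacency matrix of $C$, viewed as a finite matrix over $\mathbb F_2[\Lambda_C^0]$. Gröbner bases yield generators of this kernel. We check (F2) on them. We also check whether $H$ commutes with their translates, of which only finitely many overlap $H$. If it does not, (F3) fails. Otherwise the cut $S$ exists, and we must decide whether one side is finite.

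Let $C_\rho$ be the ball of radius $\rho$ around a fixed vertex of $C$. Let $\Omega_\rho$ be its set of modes, and put
$$k_\rho=\min(|\Omega_\rho\cap S|,|\Omega_\rho\setminus S|).$$
The span of $C_\rho$ has dimension $|\Omega_\rho|-1$ modulo $\mathcal Z$. The orbit of the class of $h$ under $C_\rho$ has size $\binom{|\Omega_\rho|}{k_\rho}$. Hence both $|\Omega_\rho|$ and $k_\rho$ are computable.

Fix $0\ne\tau\in\Lambda_C^0$ and, for each orbit of generators, a path from $g$ to $\tau g$. Their translates give two infinite paths from any generator. These stay within a computable distance of two opposite half-lines, and one of the half-lines never gets closer to the origin than its starting point. We can therefore compute $\rho_0$ such that:

- $C_{\rho_0}$ contains all cut edges;
- every generator outside $C_{\rho_0}$ starts an infinite path that avoids them.

If one side of the cut is finite, it must lie in $\Omega_{\rho_0}$. Then $k_\rho\le|\Omega_{\rho_0}|$ for all $\rho$. If both sides are infinite, each contains an infinite connected piece touching a cut edge. Then $k_{\rho_0+m}\ge m$ for all $m$. Evaluating $k_{\rho_0+m}$ at $m=|\Omega_{\rho_0}|+1$ decides (F3). ∎

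### 5.3 Examples

Every rotation in these examples has its own angle.

- **Ising chain.** For generators $X_xX_{x+1}$ and $Z_x$, the graph $\Gamma_0$ is a path. The observable $Z_0$ is free, with $S$ the two ends of the edge $Z_0$. There is no barren plateau.

- **Dual Ising chain.** For generators $Z_xZ_{x+1}$ and $X_x$, the graph is again a path, and the Lie algebra again has dimension $O(n^2)$. Now $Z_0$ anticommutes with a single edge. It is a domain wall, so there is a barren plateau.

- **Multi-layer IQP circuits.** Take phase gadgets $Z_xZ_{x+1}$ on a line, separated by Hadamard columns. Then $\Gamma_0$ consists of two paths. The observable $Z_0Z_1$ is free, while $Z_0$ is a domain wall. If we add the gadgets $Z_x$, the graph becomes connected and contains $E_6$, induced by $X_{-1},Z_{-1}Z_0,X_0,Z_0Z_1,X_1,Z_0$. Every local Pauli observable then has a barren plateau.

- **Kitaev honeycomb bonds.** These generators form a line graph, but the product around a hexagon is not diagonal. Every local Pauli observable has a barren plateau or zero gradient, although the model is free-fermionic.

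## 6 Discussion

### 6.1 Summary of Results

We considered periodic Clifford and Pauli-rotation ansätze with independent uniform angles and a local Pauli observable. Up to linear depth, an inverse-polynomial gradient variance forces the entire landscape to be exactly computable in polynomial time. This answers the question of [2] affirmatively for this class, in a worst-case form.

For entanglers of finite order and gradients that are not identically zero, we determined exactly when a plateau occurs at large depth and size. In this setting, the case-by-case analysis of [3] can be replaced by a terminating algorithm.

### 6.2 Discussion and Future Work

The exponent $c$ from our proof is small, and we do not expect it to be optimal. The constants depend on the unit cell, and we have not bounded the running time of the decision procedure.

For entanglers of infinite order, Theorem 4.8 does not decide whether a plateau occurs, and it does not exclude intermediate rates of decay. Modes can then drift at different velocities, and Lemma 3.5 no longer applies. We leave this classification open, as well as superlinear depth for such entanglers.

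For a local Hamiltonian, our results apply to each Pauli term separately. They do not cover global observables, non-uniform initialisation, or shared parameters. Shared parameters include controlled rotations, which Koch identifies as the main obstacle for the diagrammatic method. Within periodic Clifford and rotation circuits, these are natural places to look for ansätze that are both trainable and hard to simulate.

## Appendix: Additional Proofs

**Proof of Lemma 2.3.** (a) By Cayley–Hamilton, $(y_i)$ satisfies the recurrence given by the characteristic polynomial $\chi$ of $B$. This polynomial is monic of degree $2q$, and its constant term is a unit. Any $2q$ consecutive terms therefore determine the sequence in both directions. This argument works over any commutative ring, and in particular on a torus.

(b) Suppose that $N$ consecutive terms span a space of dimension $d<N/(2q)-1$. They contain $N-2q+1>2qd$ blocks of $2q$ consecutive terms, so these blocks are dependent over $\mathbb F_2$. Hence some non-zero $f\in\mathbb F_2[T]$ satisfies $\phi(B^if(B)u)=0$ for $2q$ consecutive $i$. By (a), it does so for all $i$.

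The sequence is thus annihilated by the monic greatest common divisor of $f$ and $\chi$ over the fraction field of $R$. This divisor has coefficients in $\mathbb F_2$, since it divides $f$ and $\mathbb F_2$ is algebraically closed in that field. Its degree is at most $2q$ and its constant term is non-zero. There are finitely many such polynomials, and they all divide $T^{p_0}-1$ for a suitable $p_0$. ∎

**Proof of Lemma 5.2.** On the infinite lattice, $h$ is active on finitely many components of $\Gamma_0$. Finite components have boundedly many contributions. Infinite ones have $\mathrm{poly}(t)$ contributions, by the count in Theorem 4.8. This settles $t\le n/\kappa$. It remains to bound the whole orbit on the torus by $\mathrm{poly}(n)$.

Each active torus component is the image of an active component $C$ of $\Gamma_0$. It can be identified with $C/\Lambda$, where $\Lambda=\Lambda_C^0\cap n\mathbb Z^D$. We only need to consider infinite $C$.

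Modulo $\mathcal Z$, the roots of $C$ correspond to pairs of modes. The modes can be recovered as the infinite maximal families of pairwise anticommuting roots modulo $\mathcal Z$. Translations therefore act on the modes. This action is free, because the edges at one mode lie at bounded distance from each other. Commutation on the torus is the sum of the commutations with all periodic copies. Hence, for large $n$, $C/\Lambda$ is the line graph of the quotient multigraph.

By the same summation and (F3), $h$ defines the cut of a set $\bar S$ in this quotient. It is the sum of the images of the finite sets $S$ of those active components that cover $C/\Lambda$. Its size is therefore bounded. The walk permutes the $O(n^D)$ modes, so the set takes polynomially many values.

This set determines the contribution of the component up to a cycle of the quotient. Images of cycles of the covering multigraph are diagonal symmetries by (F2). Modulo these images, the cycle space of the quotient is $\Lambda\otimes\mathbb F_2$, which has at most $2^D$ elements. Multiplying over the boundedly many active components completes the proof. ∎

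## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9, 4812 (2018).

[2] M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? arXiv:2312.09121.

[3] M. Koch. Quantum machine learning using the ZXW-calculus. arXiv:2210.11523.

[4] Q. Wang and R. Yeung. Differentiating and integrating ZX diagrams. arXiv:2201.13250.

[5] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. arXiv:2001.00550.

[6] J. Napp. Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze. arXiv:2203.06174.

[7] M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. *Nat. Commun.* 15, 7172 (2024).

[8] E. Fontana et al. Characterizing barren plateaus in quantum ansätze with the adjoint representation. *Nat. Commun.* 15, 7171 (2024).

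[9] N. L. Diaz, D. García-Martín, S. Kazi, M. Larocca and M. Cerezo. Showcasing a barren plateau theory beyond the dynamical Lie algebra. arXiv:2310.11505.

[10] R. Wiersema, E. Kökcü, A. F. Kemper and B. N. Bakalov. Classification of dynamical Lie algebras for translation-invariant 2-local spin systems in one dimension. arXiv:2309.05690.

[11] G. Aguilar, S. Cichy, J. Eisert and L. Bittel. Full classification of Pauli Lie algebras. arXiv:2408.00081.

[12] H. Cuypers. Dynamical Lie algebras generated by Pauli strings and quadratic spaces over $\mathbb F_2$. arXiv:2603.08373.

[13] R. Gargiulo, P. Herringer and R. Zeier. From Pauli strings to quantum dynamics: a unified characterization. arXiv:2606.09773.

[14] A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes and H.-Y. Huang. Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706.

[15] D.-M. Schlingemann, H. Vogts and R. F. Werner. On the structure of Clifford quantum cellular automata. *J. Math. Phys.* 49, 112104 (2008).

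[16] A. Letcher, S. Woerner and C. Zoufal. Tight and efficient gradient bounds for parameterized quantum circuits. *Quantum* 8, 1484 (2024).

[17] A. Chapman and S. T. Flammia. Characterization of solvable spin models via graph invariants. *Quantum* 4, 278 (2020).

[18] R. Brown and S. P. Humphries. Orbits under symplectic transvections II: the case $K=\mathbb F_2$. *Proc. London Math. Soc.* 52 (1986).

[19] W. A. M. Janssen. Skew-symmetric vanishing lattices and their monodromy groups. *Math. Ann.* 266 (1983).

[20] A. I. Seven. Orbits of groups generated by transvections over $\mathbb F_2$. arXiv:math/0303098.

[21] H. Cuypers. Line graphs of multi-graphs and the forbidden graph $E_6$. arXiv:2105.08618.

[22] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80 (1958).

[23] T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana* 9 (1993).

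[24] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11 (1983).

[25] E. Cohen and N. Megiddo. Recognizing properties of periodic graphs. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4 (1991).
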